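# When Minimal Distortion Disentangles: Gromov-Monge Maps between Product Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Monge gap encourages an autoencoder to match a factorized prior while distorting the geometry of the data as little as possible. It improves disentanglement in experiments. The theory motivating it, however, assumes an exact local isometry, which is generally unavailable when the prior has the wrong marginals. We solve the underlying nonconvex problem, at the population level and for inner-product costs, for nonparametric families of factors and priors. Suppose first that the factors are i.i.d. and mixed isometrically, and that the factor law and the i.i.d. prior are symmetric, non-Gaussian and comparable to the Gaussian in van Zwet's kurtosis order. Then the optimal couplings are coordinatewise if and only if the two laws lie on the same side of the Gaussian. In that case the gap bounds the disentanglement error linearly, with a dimension-free constant. For independent factors with different laws and scales, moving along curves of limited turning in orthogonal subspaces, we prove exact disentanglement for suitable slightly non-Gaussian priors, under one skewness or kurtosis condition per factor.

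## 1 Introduction

Disentangled representation learning seeks to recover the independent factors behind unlabelled data. Matching a factorized prior is not enough, since many encoders match the same prior and mix the factors [1, 2]. Geometry can remove this ambiguity: non-Gaussian factors are identifiable when the generator is a local isometry [3].

Uscidda et al. [4] point out that the two requirements conflict. The prior is chosen without knowing the law of the factors, so an isometry onto it will rarely exist. They propose to select the map of least distortion among those that match the prior, and introduce the Gromov-Monge gap (GMG) to learn it. Their evidence that this choice disentangles is experimental.

Whether it does so in principle is not obvious. The problem is nonconvex and ranges over all couplings of the data and the prior. Moreover, a combination of several latent coordinates may imitate a factor better than any single coordinate, which rewards mixing.

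**Contributions.** We give conditions under which minimal distortion provably disentangles. All results concern population couplings with exact marginals, and the costs are inner products unless stated otherwise.

- **(i)** For i.i.d. non-Gaussian factors under isometric mixing, and as many latents as factors, every non-Gaussian i.i.d. prior of the same *type* (heavy, light or skewed; Def. 2.1) disentangles exactly. The two laws need not be close. If one is heavy and the other light, every optimum is entangled (Thm. 3.1).
- **(ii)** When the types agree, the GMG bounds the disentanglement error linearly and uniformly in the dimension (Thm. 3.2). This yields guarantees for nonlinear perturbations of the generator (Cor. 3.3). Under fourth moments, it also covers the cosine and squared distance costs as the dimension grows (Cor. 3.4).
- **(iii)** We then allow different laws and scales, surplus latents, and factors that trace curves in orthogonal subspaces, with chords at less than $45^\circ$ from a mean direction. A sufficiently small skewed perturbation of the Gaussian prior disentangles exactly whenever every factor has a nonzero skewness index. A symmetric perturbation does so when the kurtosis indices share a known sign (Thm. 3.5).

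## 2 Background: On Disentanglement, Distortion and Shape

### 2.1 Disentangled Representation Learning

**Identifiability.** Independent non-Gaussian factors are identifiable under linear mixing [5], local isometries [3] and conformal maps [6], and approximately so under near-isometries [7]. These results compare the true generator with competitors from a restricted class. Here the prior is fixed and wrong, and every coupling competes.

**Misspecified Priors.** In linear independent component analysis, the *one-bit-matching conjecture* says that a model density only needs the correct sign of kurtosis. Liu et al. [8] study it through a fourth-order approximation. Thm. 3.1 is a statement in this spirit for minimal distortion. Recently, Jha et al. [9] and Laplante et al. [10] showed that maximizing Wasserstein distances to the Gaussian separates linear mixtures. They optimize over linear unmixing maps and do not match a prior.

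### 2.2 Quadratic Optimal Transport

Let $\pi$ be a coupling of centered data $X$ and a centered prior $Z$, both with finite second moments. Let $(X',Z')$ be an independent copy. For costs $c_{\mathcal X},c_{\mathcal Z}$, set

$$
\mathrm{DST}(\pi)=\tfrac12\,\mathbb E\big(c_{\mathcal X}(X,X')-c_{\mathcal Z}(Z,Z')\big)^2,
\qquad
\mathrm{GMG}(\pi)=\mathrm{DST}(\pi)-\min_{\tilde\pi}\mathrm{DST}(\tilde\pi).
$$

The minimum, over couplings with the same marginals, is the Gromov-Wasserstein problem [11]. When $\pi$ is induced by an encoder or a decoder, $\mathrm{GMG}(\pi)$ is the gap of [4]. We call $\pi$ *optimal* if its gap is zero.

As in the convexity analysis of [4], we mainly use inner products. Expanding the square shows that optimal couplings are then the maximizers of

$$
\big\|\mathbb E[XZ^\top]\big\|_F^2 . \tag{1}
$$

**Known Solutions.** Dumont et al. [12] study the existence of optimal maps. Explicit solutions are known for Gaussians [13], spheres [14] and certain elliptical laws [15]. Syrota et al. [16] study uniqueness when the two spaces are isomorphic. We know of no earlier solution for nonparametric families of non-Gaussian product measures with mismatched marginals.

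### 2.3 Shape Relative to the Gaussian

We write $G$ for a standard Gaussian variable or vector, and $\varphi,\Phi$ for the standard normal density and distribution function. Scalar functions act on vectors coordinatewise. A law $\alpha$ on $\mathbb R$ is the law of $Q_\alpha(G)$, where $Q_\alpha=F_\alpha^{-1}\circ\Phi$ is its normal quantile plot. We identify functions that agree almost everywhere.

**Definition 2.1 (Types).** A centered law $\alpha$ with finite positive variance is

- *heavy* if $Q_\alpha$ is odd and convex on $[0,\infty)$;
- *light* if $Q_\alpha$ is odd and concave on $(0,\infty)$;
- *skewed* if $Q_\alpha$ is convex on $\mathbb R$.

These are comparisons with the Gaussian in the orders of van Zwet [17]. Laplace and logistic laws are heavy. Uniform, arcsine and Rademacher laws are light. Centered exponential and log-normal laws are skewed.

The largest covariance between variables with laws $\alpha$ and $\beta$ is

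$$
\rho(\alpha,\beta)=\mathbb E[Q_\alpha(G)Q_\beta(G)].
$$

It is attained only by the comonotone coupling $(Q_\alpha(G),Q_\beta(G))$.

## 3 Disentanglement by Minimal Distortion

In §3.1 we solve the problem for i.i.d. factors. We make the solution quantitative in §3.2, which lets us vary the generator and the costs. In §3.3 we treat factors with different laws.

### 3.1 One Bit of Prior Knowledge

Let the factors be $S\sim\alpha^{\otimes d}$ and the prior be $Z\sim\beta^{\otimes d}$, and write $\rho=\rho(\alpha,\beta)$. We say that the mixing is *isometric* if $c_{\mathcal X}(X,X')=\langle S,S'\rangle$, in which case we may take $X=S$.

This covers linear isometries. It also covers locally isometric embeddings of a convex factor domain, provided $c_{\mathcal X}$ is obtained by doubly centering $-\tfrac12$ times the squared geodesic distance.

Let $\mathcal P$ be the group of signed permutation matrices for heavy or light laws, and the group of permutation matrices for skewed laws.

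**Theorem 3.1.** *Let $d\ge2$, let the mixing be isometric, and let $\alpha,\beta$ be non-Gaussian.*

*(a) If $\alpha$ and $\beta$ have the same type, the maximum of (1) is $d\rho^2$. The optimal couplings are exactly the laws of*
$$
(S,Z)=\big(Q_\alpha(G),\,P\,Q_\beta(G)\big),\qquad P\in\mathcal P .
$$

*(b) If one law is heavy and the other is light, there is $c=c(\alpha,\beta)>0$ such that every optimal coupling and every permutation $\sigma$ satisfy*
$$
\sum_i\sum_{j\ne\sigma(i)}\operatorname{Cov}(S_i,Z_j)^2\ \ge\ c\,d .
$$

We draw three consequences.

- **The prior may be far from the truth.** In (a), if $\alpha$ has no atoms, the optimal encoders are $Z=P\,T(S)$, where $T$ is the nondecreasing map from $\alpha$ to $\beta$. If $\beta$ has no atoms, the analogous statement holds for decoders.
- **The wrong side is harmful.** In (b), no coordinatewise encoder matching the prior has zero gap.
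- **The Gaussian prior is the boundary case.** If $Z$ is standard Gaussian, so is every unit projection of $Z$. Hence each row of $\mathbb E[SZ^\top]$ has norm at most $\rho$, with equality only if $S_i=Q_\alpha(u_i\cdot Z)$ for a unit vector $u_i$. Independence forces the $u_i$ to be orthogonal, so the gap removes every ambiguity except an orthogonal transformation.

**Idea of the Proof.** Each type is a convex cone generated by a totally ordered family of elementary functions, which we call ramps. The matrix $\mathbb E[SZ^\top]$ therefore splits into pieces indexed by pairs of ramps. Gaussian isoperimetry bounds the rows of a piece when the factor ramp is the sharper one, and its columns otherwise. The coordinatewise coupling attains all these bounds simultaneously.

### 3.2 The Gap Controls the Disentanglement Error

We measure the error of a coupling by

$$
\mathrm{Err}(\pi)=\min_{P\in\mathcal P}\ \sum_{j=1}^d\Big(\rho-\mathbb E[(PS)_jZ_j]\Big).
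$$

Each summand is nonnegative, and vanishes only if the latent $Z_j$ is comonotone with its factor. If a nondecreasing $L$-Lipschitz map $T$ sends $\alpha$ to $\beta$, the minimizing $P$ satisfies (App. A.1)

$$
\mathbb E|Z-T(PS)|^2\le 2L\,\mathrm{Err}(\pi). \tag{2}
$$

**Theorem 3.2.** *In the setting of Thm. 3.1(a), there is $C=C(\alpha,\beta)$, independent of $d$, such that every coupling satisfies*
$$
\mathrm{Err}(\pi)\le C\,\mathrm{GMG}(\pi).
$$

No smoothness or invertibility is required, and the encoder may be stochastic.

**Corollary 3.3 (Nonlinear generators).** *Let $\alpha,\beta$ be non-Gaussian laws of the same type. The constants below depend only on $\alpha,\beta$.*

*(a) Let $X=f(S)$ with $f$ measurable and injective, and let the data cost satisfy $\|c_{\mathcal X}(X,X')-\langle S,S'\rangle\|_{L^2}\le\eta\sqrt d$. Then every coupling satisfies*
$$
\mathrm{Err}(\pi)/d\le C\big(\mathrm{GMG}(\pi)/d+\eta\big).
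$$

*(b) Suppose a nondecreasing Lipschitz map sends $\alpha$ to $\beta$. Let $X=(DS,g(S))$, where $D$ is diagonal and $g$ is square integrable with $\mathbb E[g(S)\mid S_j]=0$ for all $j$. There is $c>0$ such that, whenever*
$$
\|D^2-I\|_{\rm op}+\|\operatorname{Cov}g(S)\|_{\rm op}\le c,
$$
*the optimal couplings are exactly those of Thm. 3.1(a).*

Part (b) constrains only the largest eigenvalue of the interaction covariance. The dimension, total variance and derivatives of $g$ are unrestricted.

**Corollary 3.4 (The costs used in [4]).** *Let $X=S$, and let $\alpha,\beta$ be non-Gaussian laws of the same type with finite fourth moments. Uniformly over optimal couplings, as $d\to\infty$:*

- *for the cosine cost (set to $0$ at the zero vector), $\mathrm{Err}/d=O(d^{-1/2})$;*
- *for the squared Euclidean cost, at any positive scale, $\mathrm{Err}/d\to0$.*

### 3.3 Different Factor Laws and Curved Generators

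Now let the data be

$$
X=\big(f_1(G_1),\dots,f_d(G_d)\big), \tag{3}
$$

where $f_i:\mathbb R\to\mathbb R^{D_i}$ and each $f_i(G_i)$ is centered and square integrable. The Gaussian parametrization does not restrict the factor laws, since a quantile map can be absorbed into $f_i$. In particular, discrete factors are allowed.

Let $m_i=\mathbb E[f_i(G)G]$. We say that $f_i$ has *limited turning* if $m_i\neq0$ and, for some $\theta<\pi/4$, all nonzero chords $f_i(y)-f_i(x)$ with $x<y$ make an angle at most $\theta$ with $m_i$. This is automatic for a nonconstant factor moving monotonically along a line. The *skewness index* and *kurtosis index* of $f_i$ are

$$
\chi_3(f_i)=\mathbb E\big[\langle f_i(G),m_i\rangle(G^2-1)\big],
\qquad
\chi_4(f_i)=\mathbb E\big[\langle f_i(G),m_i\rangle(G^3-3G)\big].
$$

Fix $\ell\in\{3,4\}$. Let $V$ be a centered, finitely supported variable with $\ell$-th cumulant $\kappa_\ell\ne0$, and assume $V$ symmetric if $\ell=4$. Let $\beta_\varepsilon$ be the law of $G+\varepsilon V$, with independent summands, and write $Q_\varepsilon=Q_{\beta_\varepsilon}$.

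**Theorem 3.5.** *Suppose that every $f_i$ in (3) has limited turning and satisfies $\kappa_\ell\,\chi_\ell(f_i)>0$. There are thresholds $\varepsilon_0(f_i,V)>0$ with the following property. For every $k\ge d$ and $0<\varepsilon<\min_i\varepsilon_0(f_i,V)$, the optimal couplings of $X$ with $Z\sim\beta_\varepsilon^{\otimes k}$ are exactly those given by*
$$
X_i=f_i\big(\pm Q_\varepsilon^{-1}(Z_{\sigma(i)})\big),\qquad i=1,\dots,d,
$$
*with $\sigma$ injective. The signs are all $+$ if $\ell=3$ and are arbitrary if $\ell=4$.*

- **Each factor uses one latent.** The $k-d$ surplus latents are independent of the data, so the number of factors need not be known.
- **A skewed prior needs no sign information.** Replacing $f_i(x)$ by $f_i(-x)$ preserves the law of the data and reverses $\chi_3$. For $\ell=3$ it therefore suffices that $\chi_3(f_i)\ne0$. For factors moving along lines, this holds on a $W_2$-open dense set of laws.
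- **Scales play no role.** The proof treats each block separately, so rescaling $f_i$ leaves its threshold unchanged.

## 4 Illustrative Examples

**Which prior suits uniform factors?** The uniform law has $Q_\alpha=2\Phi-1$ and is light. For i.i.d. uniform factors under isometric mixing, an arcsine prior disentangles exactly, as does a symmetrically clipped Gaussian. A Laplace prior gives only entangled optima.

**How nonlinear can the generator be?** Take uniform factors on $[-1,1]^d$ and an arcsine prior, so that $T(s)=\sin(\pi s/2)$. Append to $s$ the features

$$
\lambda\sin(\pi a s_i)\sin(\pi b s_j),\qquad i<j,\quad a,b\in\{1,\dots,K\}.
$$

Their covariance matrix is $(\lambda^2/4)I$. By Cor. 3.3(b), a single $\lambda>0$ gives exact disentanglement for all $d$ and $K$. As $K$ grows, these features carry almost all the variance of the data.

**What about curved factors of unequal size?** Let each factor be uniform on a circular arc shorter than a quarter circle, with arbitrary radii and in orthogonal planes. After centering, each $f_i$ has limited turning. The law of $\langle f_i(G),m_i\rangle$ is light and non-Gaussian, so $\chi_4(f_i)<0$. Thm. 3.5 applies with $V$ Rademacher.

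## 5 Conclusion

Minimal distortion can recover independent factors exactly when zero distortion is impossible. For i.i.d. heavy or light laws under isometric mixing, the outcome depends only on whether the prior lies on the correct side of the Gaussian. For the heterogeneous curved model (3), a suitable small departure from the Gaussian prior suffices. Our guarantees concern the population objective, and those for cosine and squared distance costs are asymptotic in the dimension. We make no claim about minibatch estimates or the convergence of training.

# Appendix

Section A collects standard tools. Section B contains the proofs. Matrix norms without a subscript are Frobenius norms.

## A Additional Background

### A.1 Reminders on Transport and Gaussian Measures

**Gaussian Isoperimetry.** If $F:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and $Y=F(G)$, the inequality of Sudakov-Tsirelson and Borell [18] gives
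$$
\Phi^{-1}\big(\mathbb P(Y\le y+h)\big)\ge\Phi^{-1}\big(\mathbb P(Y\le y)\big)+h,\qquad h\ge0.
$$
Consequently the quantile plot $Q_Y$ is 1-Lipschitz.

**Marton's Inequality** [19]. A law with relative entropy at most $H$ with respect to a product of $d$ measures can be coupled with that product so that the expected number of differing coordinates is at most $\sqrt{dH/2}$.

**Zero Bias** [20]. For a centered bounded $V$, there is $V^*$, supported in the convex hull of the support of $V$, such that $\mathbb E[VF(V)]=\operatorname{Var}(V)\,\mathbb EF'(V^*)$ for all $F\in C^1$.

**Proof of (2).** Let $\phi'=T$. Since $\phi$ is convex with $L$-Lipschitz derivative,
$$
\phi(s)+\phi^*(z)-sz\ge\frac{(z-T(s))^2}{2L}.
$$
Take expectations at $((PS)_j,Z_j)$, use $\int\phi\,d\alpha+\int\phi^*d\beta=\rho$, and sum over $j$.

### A.2 Ramps

The *ramps* of each type are the identity and the following functions.

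| Type | Nonlinear ramps | Sharper means |
|---|---|---|
| heavy | $\operatorname{sign}(x)(\lvert x\rvert-t)_+$, $t>0$ | larger $t$ |
| light | $\operatorname{sign}(x)\min(\lvert x\rvert,t)$, $t>0$, and $\operatorname{sign}(x)$ for $t=0$ | smaller $t$ |
| skewed | $(x-t)_+-\mathbb E(G-t)_+$, $t\in\mathbb R$ | larger $t$ |

The identity is the least sharp ramp of each type. Every ramp is nondecreasing and centered. Every ramp other than $\operatorname{sign}$ is 1-Lipschitz.

By the integral representation of convex and concave functions, a law $\alpha$ of a given type satisfies
$$
Q_\alpha=\int p\,d\mu_\alpha(p)
$$
for a positive $\sigma$-finite measure $\mu_\alpha$ on the ramps of that type. If $\alpha$ is non-Gaussian, $\mu_\alpha$ charges the nonlinear ramps.

Monotonicity gives $\int|p(x)-p(y)|\,d\mu_\alpha(p)=|Q_\alpha(x)-Q_\alpha(y)|$. Writing a covariance with an independent copy, we may therefore exchange covariances with these integrals by Fubini's theorem.

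In $\rho(\cdot,\cdot)$ and $W_2(\cdot,\cdot)$, a random variable stands for its law, and a nondecreasing function $p$ stands for the law of $p(G)$.

## B Proofs

### B.1 Weighted Sums of Ramps

For a ramp $q$ and a unit vector $u$ of any dimension, put $Y_u=\sum_ju_jq(G_j)$. Comparing weighted sums through crossing patterns is a classical idea; see [21]. Here the required pattern comes from isoperimetry.

**Lemma B.1.** *Let $p,q$ be ramps of one type, with $p$ equal to or sharper than $q$. There is $\lambda=\lambda(p,q)>0$ such that, for every unit vector $u$,*
$$
\rho(p,q)-\rho(p,Y_u)\ \ge\ \tfrac\lambda2\,W_2^2(q,Y_u).
$$

*Proof.* Let $R=q-Q_{Y_u}$, and evaluate all functions at $G$. The left side equals $\mathbb E[pR]$. Since $q(G)$ and $Y_u$ are centered with equal variances,
$$
\mathbb ER=0,\qquad \mathbb E[qR]=\tfrac12\mathbb ER^2=\tfrac12W_2^2(q,Y_u).
$$
It suffices to prove $\mathbb E[pR]\ge\lambda\,\mathbb E[qR]$. This is trivial if $p=q$, and also if $q$ is the identity, since then $R=0$.

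In the remaining cases $q$ is 1-Lipschitz. By Cauchy-Schwarz, so is $x\mapsto\sum_ju_jq(x_j)$. Hence $Q_{Y_u}$ is 1-Lipschitz, and $R$ is nondecreasing on every interval where $q$ has slope one. If $q$ is odd, so is $R$. Let $s$ be the parameter of $q$.

*Heavy and skewed types.* In the skewed case, drop the centering constants of $p$ and $q$, which is allowed because $\mathbb ER=0$. Both expectations then reduce to integrals over $(s,\infty)$, with a common factor 2 in the heavy case. On this interval, $p/q$ and $R$ are nondecreasing. Chebyshev's association inequality for the measure $q\varphi\,dx$ gives
$$
\int_s^\infty pR\,\varphi\ \ge\ \lambda\int_s^\infty qR\,\varphi,
\qquad
\lambda=\frac{\int_s^\infty p\,\varphi}{\int_s^\infty q\,\varphi}>0.
$$

*Light type.* Take $\lambda=p(s)/s$. The function $p-\lambda q$ is nonnegative on $(0,s]$ and zero on $[s,\infty)$. Also $R\ge0$ on $[0,s]$, since $R(0)=0$. By oddness, $\mathbb E[(p-\lambda q)R]\ge0$. ∎

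**Lemma B.2.** *For every nonlinear ramp $q$ there is $c>0$ such that, in every dimension,*
$$
W_2^2(q,Y_u)\ge c\,(1-\|u\|_\infty^2).
$$

*Proof.* Write $\delta^2=1-\|u\|_\infty^2$. The variables $Y_u$ are uniformly sub-Gaussian.

Some cumulant of $q(G)$ of order $n\ge3$ is nonzero. The corresponding cumulant of $Y_u$ is obtained by multiplying it by $\sum_ju_j^n$, whose absolute value is at most $\|u\|_\infty\le1-\delta^2/2$. On a uniformly sub-Gaussian family, a fixed cumulant is Lipschitz for $W_2$. Hence $W_2(q,Y_u)\ge c\delta^2$. This proves the lemma for $\delta$ bounded away from zero.

Let $\delta>0$ be small, and relabel so that $|u_1|=\|u\|_\infty$. We may assume $u_1>0$. For odd ramps this follows from symmetry. For skewed ramps with $u_1<0$, the law of $Y_u$ is close to that of $-q(G)$, which differs from that of $q(G)$.

Write $Y_u=u_1q(G_1)+\delta U$. The variable $U$ is independent of $G_1$, has fixed positive variance, and has uniformly bounded fourth moment. Applying the Paley-Zygmund inequality to $(U-U')^2$, with $U'$ an independent copy, gives a constant $\zeta>0$ such that
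$$
\sup_y\mathbb P(|U-y|\le\zeta)\le1-\zeta .
$$
Since $q$ has a flat part, $q(G)$ has an atom $y_0$ of some mass $w>0$. Then
$$
\mathbb P(|Y_u-y_0|\le\zeta\delta)\le w(1-\zeta)+\mathbb P\big(q(G_1)\ne y_0,\ |Y_u-y_0|\le\zeta\delta\big).
$$
The last term tends to zero with $\delta$, uniformly in $u$, because $\|Y_u-q(G_1)\|_{L^2}=O(\delta)$. For small $\delta$, every coupling must therefore move mass at least $w\zeta/2$ from $y_0$ by a distance at least $\zeta\delta$. This gives $W_2^2\ge w\zeta^3\delta^2/2$. ∎

Together, the lemmas show that for $p$ equal to or sharper than $q$,

$$
\rho(p,Y_u)\le\rho(p,q)\Big(1-c_{pq}\,(1-\|u\|_\infty^2)\Big), \tag{4}
$$

where $c_{pq}\ge0$ does not depend on the dimension, and $c_{pq}>0$ if both ramps are nonlinear. We set $c_{qp}=c_{pq}$.

### B.2 Proofs of Thm. 3.1(a) and Thm. 3.2

Constants in this section depend only on $\alpha,\beta$.

**Decomposition.** By the gluing lemma, any coupling can be realized as $S=Q_\alpha(G)$ and $Z=Q_\beta(G')$. Here $G$ and $G'$ are standard Gaussian vectors, not necessarily jointly Gaussian. Set
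$$
N=\frac{\mathbb E[SZ^\top]}{\rho},\qquad
N^{pq}=\frac{\mathbb E[p(G)q(G')^\top]}{\rho(p,q)},\qquad
dw=\frac{\rho(p,q)}{\rho}\,d\mu_\alpha(p)\,d\mu_\beta(q).
$$
Then $w$ is a probability measure and $N=\int N^{pq}\,dw$.

**The Optimal Value.** Suppose $p$ is at least as sharp as $q$. Let $b\ne0$ be row $i$ of $N^{pq}$, and put $u=b/|b|$. Then
$$
\rho(p,q)\,|b|=\mathbb E\Big[p(G_i)\sum_ju_jq(G'_j)\Big]\le\rho(p,Y_u).
$$
By (4), $|b|\le1-c_{pq}(1-\|b\|_\infty^2/|b|^2)$. Hence
$$
|b|\le1,\qquad c_{pq}\big(|b|^2-\|b\|_\infty^2\big)\le1-|b|^2. \tag{5}
$$
If $q$ is the sharper ramp, (5) holds for the columns instead.

In both cases $\|N^{pq}\|^2\le d$, and the entries of $N^{pq}$ lie in $[-1,1]$. So do the entries of $N$. The variance identity gives
$$
\Delta:=d-\|N\|^2=\int\Big[\big(d-\|N^{pq}\|^2\big)+\|N^{pq}-N\|^2\Big]\,dw\ \ge0. \tag{6}
$$
The couplings listed in Thm. 3.1(a) have $\Delta=0$. Thus the maximum of (1) is $d\rho^2$, and $\mathrm{GMG}(\pi)=\rho^2\Delta$.

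**One Large Entry per Row.** Pairs of nonlinear ramps have positive $w$-mass. For some $c_0>0$, the set $\{c_{pq}\ge c_0\}$ therefore has outer $w$-measure greater than $c_0$. By Markov's inequality, it contains a pair for which the integrand in (6) is at most $\Delta/c_0$. Let $B=N^{pq}$ for this pair. Exchanging $S$ and $Z$ if necessary, assume that (5) holds for the rows of $B$.

Let $\sigma(i)$ locate an entry of largest absolute value in row $i$ of $B$. The subscript "off" will mean that the entries $(i,\sigma(i))$ are set to zero. Summing (5) gives $\|B_{\rm off}\|^2\le\Delta/c_0^2$. Since $\|B-N\|^2\le\Delta/c_0$, we get $\|N_{\rm off}\|^2\le C\Delta$. Therefore
$$
\sum_i\big(1-|N_{i\sigma(i)}|\big)\le\sum_i\big(1-N_{i\sigma(i)}^2\big)=\Delta+\|N_{\rm off}\|^2\le C\Delta. \tag{7}
$$

**Large Entries Do Not Collide.** We claim that there is $\tau>0$ with two properties:

1. for the skewed type, every entry of $N$ is at least $-1+\tau$;
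2. no row or column of $N$ has two entries larger than $1-\tau$ in absolute value.

For the first, apply Lemma B.1 in dimension one with $u=-1$. The laws of $q(G)$ and $-q(G)$ differ for a nonlinear skewed ramp, so $\rho(p,-q(G))<\rho(p,q)$ whenever both ramps are nonlinear. Now integrate against $w$.

For the second, consider a column; rows are treated symmetrically. The joint laws of $(S_1,S_2,Z_1)$ with marginals $\alpha^{\otimes2}$ and $\beta$ form a weakly compact set on which covariances are continuous. It is thus enough to exclude $|N_{11}|=|N_{21}|=1$.

By symmetry of the laws, or by the first property, we may take both entries equal to 1. Then $S_1$ and $S_2$ are each comonotone with $Z_1$. Choose $x_0=0$ for the light type. For the other types, choose $x_0$ large, so that $Q_\alpha$ and $Q_\beta$ are strictly increasing near it. The events $\{S_1>Q_\alpha(x_0)\}$ and $\{S_2>Q_\alpha(x_0)\}$ both coincide almost surely with $\{Z_1>Q_\beta(x_0)\}$. This event has probability $1-\Phi(x_0)\in(0,1)$, which contradicts independence.

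**Conclusion.** By (7), all but $C\Delta/\tau$ rows satisfy $|N_{i\sigma(i)}|>1-\tau$. On these rows $\sigma$ is injective, and for the skewed type the selected entries are positive. Extend this partial matching, with its signs, to an element of $\mathcal P$. Each remaining row contributes at most $2\rho$ to the error. Hence $\mathrm{Err}(\pi)\le C\Delta$, which proves Thm. 3.2.

If $\pi$ is optimal, then for some $P\in\mathcal P$ every pair $((PS)_j,Z_j)$ is comonotone. The flat parts of two quantile plots of one type are nested. So one of $Q_\alpha(G)$, $Q_\beta(G)$ is a function of the other. This function determines the whole coupling, which is the one stated in Thm. 3.1(a). ∎

### B.3 Proof of Thm. 3.1(b)

By symmetry, assume $\alpha$ heavy and $\beta$ light. Let $(G,G_r)$ be a standard Gaussian pair with correlation $r$ and density $\varphi_r$. Define the odd continuous function
$$
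\Psi(r)=\mathbb E[Q_\alpha(G)Q_\beta(G_r)].
$$
We show that $\Psi$ is strictly concave on $[0,1]$. It is a positive mixture of the functions $\Psi_{pq}(r)=\mathbb E[p(G)q(G_r)]$. If either ramp is the identity, $\Psi_{pq}$ is linear.

Otherwise let $p$ have parameter $s>0$ and $q$ have parameter $t$. The identity $\partial_r\varphi_r=\partial_x\partial_y\varphi_r$ gives, for $t>0$ and $0<r<1$,
$$
\Psi_{pq}''(r)=-2\big(\varphi_r(s,t)-\varphi_r(s,-t)\big)<0 .
$$
For $q=\operatorname{sign}$ it gives $\Psi_{pq}'(r)=2\varphi(0)\,\mathbb P(\sqrt{1-r^2}\,|G|>s)$, which is strictly decreasing. Nonlinear pairs have positive mass, so $\Psi$ is strictly concave.

Since $\Psi(0)=0$ and $\Psi(1)=\rho$, it follows that $c_1:=4\Psi(2^{-1/2})^2-2\rho^2>0$. Let $O$ rotate $\lfloor d/2\rfloor$ disjoint coordinate planes by $\pi/4$. The coupling $(Q_\alpha(G),Q_\beta(OG))$ has value $d\rho^2+\lfloor d/2\rfloor c_1$ in (1).

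In any coupling $|\operatorname{Cov}(S_i,Z_j)|\le\rho$, so the entries along a permutation contribute at most $d\rho^2$. In an optimal coupling the other entries must contribute at least $\lfloor d/2\rfloor c_1\ge c_1d/3$. ∎

### B.4 Proofs of Cor. 3.3 and Cor. 3.4

Write $M=\mathbb E[SZ^\top]$ and $\Gamma=d\rho^2-\|M\|^2$. Thm. 3.2 states that $\mathrm{Err}\le C\Gamma$.

**Cor. 3.3(a).** We have $\|\langle Z,Z'\rangle\|_{L^2}=\sqrt d\operatorname{Var}\beta$. By Cauchy-Schwarz, $\mathbb E[c_{\mathcal X}(X,X')\langle Z,Z'\rangle]$ differs from $\|M\|^2$ by at most $\eta d\operatorname{Var}\beta$, for every coupling. Hence $\Gamma\le\mathrm{GMG}(\pi)+2\eta d\operatorname{Var}\beta$. ∎

**Cor. 3.3(b).** With $M_i$ denoting the rows of $M$, the objective (1) is
$$
J=\sum_iD_{ii}^2|M_i|^2+\big\|\mathbb E[g(S)Z^\top]\big\|^2 .
$$
The couplings of Thm. 3.1(a) have value $J^*=\rho^2\sum_iD_{ii}^2$.

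Let $P$ attain $\mathrm{Err}$, and let $x_i\in[-\rho,\rho]$ be the matched entries of $M$, with their signs. Then $\sum_i(\rho^2-x_i^2)\le2\rho\,\mathrm{Err}$. Since $\|M\|^2\le d\rho^2$, the squared unmatched entries also sum to at most $2\rho\,\mathrm{Err}$. Thus
$$
\sum_i\big||M_i|^2-\rho^2\big|\le4\rho\,\mathrm{Err}.
$$
The assumption on $g$ gives $\mathbb E[g(S)Z^\top]=\mathbb E[g(S)(Z-T(PS))^\top]$. By (2), its squared norm is at most $2L\|\operatorname{Cov}g(S)\|_{\rm op}\,\mathrm{Err}$. For small enough $c$,
$$
J-J^*\le-\Gamma+c\,(4\rho+2L)\,C\,\Gamma\le-\Gamma/2 .
$$
So a coupling is optimal exactly when $\Gamma=0$. ∎

For Cor. 3.4, rescaling does not change the optimal couplings, so we assume unit variances. Put $v^2=\operatorname{Var}(S_1^2)$ and $v'^2=\operatorname{Var}(Z_1^2)$.

**Cosine Cost.** Let $\hat S=\sqrt d\,S/|S|$, with $\hat S=0$ if $S=0$, and define $\hat Z$ likewise. Optimal couplings maximize $\|\mathbb E[\hat S\hat Z^\top]\|$. We have
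$$
\mathbb E|\hat S-S|^2\le\mathbb E(|S|^2-d)^2/d=v^2,
$$
and similarly $\mathbb E|\hat Z-Z|^2\le v'^2$. Bessel's inequality and Cauchy-Schwarz give
$$
\big\|\mathbb E[\hat S\hat Z^\top]-M\big\|\le v+v'+vv'=:K
$$
for every coupling. An optimal coupling therefore has $\|M\|\ge\rho\sqrt d-2K$, so $\Gamma\le4K\rho\sqrt d$. ∎

**Squared Euclidean Cost.** Optimal couplings maximize
$$
\operatorname{Cov}(|S|^2,|Z|^2)+2\|M\|^2 .
$$
The first term is at most $dvv'$. It suffices to construct couplings of value $dvv'+2d\rho^2-o(d)$, since every optimum then has $\Gamma=o(d)$. If $vv'=0$, the coordinatewise coupling does this, so assume $vv'>0$.

Fix an integer $n$. Split the law of $S$ into $n$ equally likely bins according to the quantiles of $|S|^2$, randomizing ties, and do the same for $Z$. Each conditional law has relative entropy at most $\log n$ with respect to its product measure.

Let $(\tilde S,\tilde Z)=(Q_\alpha(G),Q_\beta(G))$. For each bin index, use Marton's inequality to couple the conditional law of $S$ with $\tilde S$, and that of $Z$ with $\tilde Z$. Glue these couplings and average over the index. This gives a coupling of $S$ and $Z$.

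On average, $O(\sqrt{d\log n})$ coordinates of $S$ differ from those of $\tilde S$. Cauchy-Schwarz and the fourth moments give $\mathbb E|S-\tilde S|^2=o(d)$, and likewise for $Z$. Hence
$$
\|M\|^2\ge(\operatorname{tr}M)^2/d\ge d\rho^2-o(d).
$$
The standardized versions of $|S|^2$ and $|Z|^2$ converge in $W_2$ to a standard normal, and always lie in corresponding quantile bins. Their correlation therefore tends to 1 as first $d$ and then $n$ tends to infinity. ∎

### B.5 Proof of Thm. 3.5

The objective (1) equals $\sum_i\|\mathbb E[X_iZ^\top]\|^2$. Fix one block $f=f_i$, with mean direction $m$, and put $m_\varepsilon=\mathbb E[f(G)Q_\varepsilon(G)]$. We prove the following statement.

> For $\varepsilon$ small enough depending on $f,V$, and for every $k$, every coupling of $f(G)$ with $Z\sim\beta_\varepsilon^{\otimes k}$ satisfies $\|\mathbb E[f(G)Z^\top]\|\le|m_\varepsilon|$. Equality holds only if $f(G)=f(\pm Q_\varepsilon^{-1}(Z_j))$ for some $j$, with sign $+$ when $\ell=3$.

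This implies the theorem. The couplings listed there attain all $d$ bounds at once, so every optimum does too. Two blocks cannot use the same latent, because nonconstant monotone functions of one variable are dependent.

Constants below depend only on $f,V$.

**Step 1: Reduction to Thresholds.** As $\varepsilon\to0$, we have $m_\varepsilon\to m$. In this section put $\rho=|m_\varepsilon|$ and $e=m_\varepsilon/\rho$, and decompose $f=a\,e+b$ with $b\perp e$. By limited turning, there is $L<1$ such that, for small $\varepsilon$, the function $a$ is nondecreasing and
$$
|b(y)-b(x)|\le L\,(a(y)-a(x)),\qquad x<y.
$$
As Stieltjes measures, $db=\dot b\,da$ with $|\dot b|\le L$.

For $t\in\mathbb R$, define
$$
H_t(u)=\max\big\{\mathbb E[(u\cdot Z)\,\xi]:\ 0\le\xi\le1,\ \mathbb E\xi=1-\Phi(t)\big\}.
$$
For $u\neq0$ the unique maximizer is $\xi=\mathbf 1\{u\cdot Z>y\}$, where $y$ is the appropriate quantile. So the support function $H_t$ is $C^1$ away from zero, with gradient $\mathbb E[Z\xi]$.

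Let $e_1,\dots,e_k$ be the latent basis. For a given coupling of $G$ with $Z$, set
$$
h_t(u)=\frac{H_t(u)}{H_t(e_1)},\qquad
n_t=\frac{\mathbb E[Z\,\mathbf 1\{G>t\}]}{H_t(e_1)},\qquad
d\omega(t)=\frac{H_t(e_1)\,da(t)}{\rho}.
$$
Then $n_t\cdot u\le h_t(u)$ for all $u$. Fubini's theorem gives
$$
\mathbb E[f(G)Z^\top]=\rho\int(e+\dot b(t))\,n_t^\top\,d\omega(t).
$$
Applying this to the comonotone coupling of $G$ with $Z_1$ shows that $\omega$ is a probability measure and that $\int\dot b\,d\omega=0$.

Write $\int n_t\,d\omega=(1-r)u$, with $u$ a unit vector and $r\le1$. Because $\int\dot b\,d\omega=0$, we may center $n_t$ in the term containing $\dot b$. Cauchy-Schwarz then gives
$$
\frac{\|\mathbb E[f(G)Z^\top]\|^2}{\rho^2}\le(1-r)^2+L^2\Big(\int|n_t-u|^2d\omega-r^2\Big). \tag{8}
$$
If $\ell=4$, flip the signs of latents so that all $u_j\ge0$. In both cases, relabel so that $u_1=\max_ju_j$, and put $\delta=|u-e_1|$. Then
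$$
1-\sum_ju_j^\ell\ \ge\ 1-u_1=\delta^2/2. \tag{9}
$$

**Step 2: The Cost of Mixing Latents.** We show that
$$
\int h_t(u)\,d\omega=\frac{\rho(a,u\cdot Z)}{\rho}\le1-c\,\varepsilon^\ell\delta^2. \tag{10}
$$
The leading term is a cumulant contrast of the kind used in [5].

Let $\psi$ be convex, with $\psi'=a\circ Q_\varepsilon^{-1}$ and $\mathbb E\psi(G)=0$. The tangent inequality for $\psi$ at $Q_\varepsilon(G)$ gives
$$
\rho(a,u\cdot Z)-\rho\le\mathbb E\psi(u\cdot Z)-\mathbb E\psi(Z_1).
$$
By Jensen's inequality, the density of $\beta_\varepsilon$ is at least $c\varphi$. Thus $\psi'(G)$ is bounded in $L^2$ uniformly in small $\varepsilon$, and so is $\psi(G)$ by the Gaussian Poincaré inequality. The Hermite coefficients
$$
\psi_n=\mathbb E[\psi(G)\mathrm{He}_n(G)]=\mathbb E[\psi'(G)\mathrm{He}_{n-1}(G)]
$$
therefore satisfy $|\psi_n|\le C\sqrt{n!}$. As $\varepsilon\to0$, $\psi'$ converges to $\langle f,m\rangle/|m|$ almost everywhere, hence weakly in Gaussian $L^2$. In particular $\psi_\ell\to\chi_\ell(f)/|m|$.

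The variable $u\cdot Z$ has the law of $G+\varepsilon V_u$, where $V_u=\sum_ju_jV_j$ is independent of $G$ and the $V_j$ are independent copies of $V$. The Hermite generating function yields
$$
\mathbb E\psi(u\cdot Z)-\mathbb E\psi(Z_1)=\sum_n\frac{\varepsilon^n\psi_n}{n!}\big(\mathbb EV_u^n-\mathbb EV^n\big).
$$
The moment difference vanishes for $n<\ell$. For $n=\ell$ it equals $\kappa_\ell(\sum_ju_j^\ell-1)$. By (9) and the sign assumption, that term of the series is at most $-c\varepsilon^\ell\delta^2$.

For larger $n$, write $V_u=u_1V_1+U$. The variable $U$ is centered, and Hoeffding's inequality gives $\mathbb E|U|^j\le(C\delta)^j\sqrt{j!}$. Also $|u_1^n-1|\le n\delta^2/2$. In the binomial expansion the term linear in $U$ vanishes, so
$$
|\mathbb EV_u^n-\mathbb EV^n|\le C^n\sqrt{n!}\;\delta^2 .
$$
The terms with $n>\ell$ sum to $O(\varepsilon^{\ell+1}\delta^2)$. This proves (10).

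**Step 3: The Functions $h_t$ Are Almost Constant on the Sphere.** Let $w$ be a unit vector, and let $y$ be the quantile in the definition of $H_t(w)$. The density of $w\cdot Z$ at $y$ is $\gamma=\mathbb E\varphi(y-\varepsilon V_w)$. Gaussian integration by parts and the zero bias identity give
$$
\partial_jH_t(w)=w_j\,\gamma\,(1+\tau_j),\qquad
\tau_j=\varepsilon^2\operatorname{Var}(V)\,\frac{\mathbb E\varphi(y-\varepsilon V_w^{(j)})}{\gamma}\ \ge0.
$$
Here $V_w^{(j)}$ is $V_w$ with $V_j$ replaced by an independent copy of $V^*$.

On an interval of length at most one, $\varphi$ is at most $\exp(1/2)$ times its larger endpoint value. Both extreme values of $V$ have positive probability. Hence $\tau_j\le C\varepsilon^2$, uniformly in $t,w,j,k$.

The numerator in $\tau_j$ differs from $\gamma$ by $O(\varepsilon)$. For $t$ in a bounded set, $\gamma\to\varphi(t)$ uniformly as $\varepsilon\to0$. Therefore $\eta_t:=\sup_{k,w,i,j}|\tau_i-\tau_j|$ satisfies $\eta_t\le C\varepsilon^2$, and $\eta_t/\varepsilon^2\to0$ locally uniformly in $t$.

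The measures $\omega$ are tight as $\varepsilon\to0$. Indeed, let $\pm K$ be continuity points of $f$, and let $G^K$ be $G$ clipped to $[-K,K]$. Then
$$
\rho\,\omega(|t|>K)=\operatorname{Cov}\big(a(G)-a(G^K),Q_\varepsilon(G)\big)\le C\,\|f(G)-f(G^K)\|_{L^2}.
$$
Limited turning gives $|f(G)-f(G^K)|\le\sqrt2\,|f(G)-f(0)|$, so the right side tends to zero as $K\to\infty$. We conclude that
$$
\int\eta_t^2\,d\omega=o(\varepsilon^4). \tag{11}
$$

Now move at unit speed along a shortest great circle arc $w(s)$ from $u$ to a unit vector $u'$, and let $\vartheta$ be its length. We have $\sum_jw_j\dot w_j=0$ and $H_t(w)=w\cdot\nabla H_t(w)\ge\gamma$. Hence
$$
\Big|\frac{d}{ds}\log H_t(w)\Big|\le\Big|\sum_{j\ge2}w_j\dot w_j(\tau_j-\tau_1)\Big|\le\eta_t\,|w-e_1|\le\eta_t(\delta+s).
$$
Integrating gives
$$
|\log h_t(u')-\log h_t(u)|\le\eta_t\,\vartheta\,(\delta+\vartheta). \tag{12}
$$
Taking $u'=e_1$ shows that $|h_t(u)-1|\le C\eta_t\delta^2$.

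**Step 4: Conclusion.** Put $x_t=|n_t-u|$ and $s_t=h_t(u)-n_t\cdot u\ge0$. By (10),
$$
r\ge\int s_t\,d\omega+c\,\varepsilon^\ell\delta^2 . \tag{13}
$$
In particular $r\in[0,1]$.

If $n_t\ne0$, the angle between $u$ and $u'=n_t/|n_t|$ is at most $\pi x_t$, and $|n_t|\le h_t(u')$. By (12),
$$
|n_t|^2\le h_t(u)^2+C\eta_tx_t(\delta+x_t).
$$
This also holds when $n_t=0$. Expanding $x_t^2$, we obtain
$$
x_t^2\le(h_t(u)-1)^2+2s_t+C\eta_tx_t(\delta+x_t).
$$
Fix $\zeta\in(0,1)$. For small $\varepsilon$, Young's inequality gives
$$
(1-\zeta)\,x_t^2\le2s_t+C_\zeta\,\eta_t^2\delta^2 .
$$
Integrate, and use (11), (13) and $\ell\le4$. For small $\varepsilon$ we get $(1-\zeta)\int x_t^2\,d\omega\le2r$. Inserting this in (8) gives
$$
\frac{\|\mathbb E[f(G)Z^\top]\|^2}{\rho^2}
\le1-(1-L^2)(2r-r^2)+\frac{2\zeta}{1-\zeta}\,r
\le1-\frac{1-L^2}{2}\,r,
$$
once $\zeta$ is chosen small enough in terms of $L$. This is the required bound.

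Equality forces $r=0$, and then $u=e_1$ by (13). Thus $\mathbb E[a(G)Z_1]=\rho$, so $a(G)$ and $Z_1$ are comonotone. Since $Z_1$ has no atoms, $a(G)=a(Q_\varepsilon^{-1}(Z_1))$ almost surely. The Lipschitz bound in Step 1 shows that $a$ determines $f$, so $f(G)=f(Q_\varepsilon^{-1}(Z_1))$. Undoing the relabelling and the sign flips completes the proof. ∎
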